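\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{When Template-Dependent Lifts Are Exact:\\ Comparing Path-Complete Lyapunov Functions in a Fixed Template}
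\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when one path-complete graph gives less conservative stability certificates than another, for a template of Lyapunov functions that is fixed in advance. Debauche, Della Rossa and Jungers gave sufficient conditions through the sum, max and min lifts. The known converses concern inequalities that hold for all templates closed under an operation at once. We prove converses for individual templates, when the second graph is strongly connected and the state dimension is unrestricted. For continuous nonlinear dynamics, each lift characterizes the order relation of every template that is closed under the corresponding operation and satisfies a richness and a first-order regularity condition. This covers quadratic and sum-of-squares forms (sum lift), norms and polyhedral norms (max lift), and minima of quadratics (min lift). For linear, or positive linear, dynamics and weighted $\ell^p$ norms, the order relation is given by the min lift if $p=1$, by the sum lift if $1<p<\infty$, and by the max lift if $p=\infty$. This includes primal and dual copositive norms and diagonal quadratic functions. In all these cases the comparison can be decided in polynomial time.
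\end{abstract}

\section{Introduction}

We consider \emph{discrete-time switching systems}
\begin{equation}\label{eq:system}
x(t+1)=f_{\sigma(t)}(x(t)),
\end{equation}
where $F=(f_1,\dots,f_M)$ is a tuple of continuous maps of $\R^n$ and the signal $\sigma:\N\to\{1,\dots,M\}$ is arbitrary. Many stability tests for~\eqref{eq:system} search for several Lyapunov functions that are linked by inequalities. The \emph{path-complete Lyapunov functions} of Ahmadi, Jungers, Parrilo and Roozbehani~\cite{AJPR} describe such a test by two objects: a labeled graph, which lists the inequalities, and a \emph{template}, from which the functions are drawn. One of the questions raised in~\cite{AJPR} is how to recognize that a graph $\tG$ succeeds on every system on which a graph $\cG$ succeeds.

A linear program giving a sufficient condition was proposed in~\cite{PAAJ}. Philippe and Jungers~\cite{PJ19} then showed that $\tG$ is at least as good as $\cG$ for \emph{all} templates exactly when $\cG$ simulates $\tG$. To take the template into account, Debauche, Della Rossa and Jungers studied the sum, max and min \emph{lifts} of a graph. The main theorem of~\cite{DDJ21} gives the following test: if the template is closed under addition, maximum or minimum, and the corresponding lift of $\cG$ simulates $\tG$, then $\tG$ is at least as good as $\cG$. The same authors later proved that this simulation is also necessary if the comparison is required for \emph{all} templates closed under the operation; see~\cite{DDJ22} for maximum and minimum, and~\cite{DDJ23} for addition. These two papers are the closest to ours. Other lifts have since been used to refine a given graph~\cite{JJ25,NJ26}.

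In applications, however, one works with a single template. When the simulation fails, the theorems of~\cite{DDJ22,DDJ23} say that the comparison fails for some template, and leave the chosen one undecided. The difficulty is that a template may contain solutions for $\tG$ that are not sums, maxima or minima of the solutions for $\cG$. This does happen: Jongeneel and Jungers~\cite[Corollary II.3]{JJ25} showed that the sum lift misses some comparisons for quadratic functions and invertible linear dynamics.

In this paper we turn the main theorem of~\cite{DDJ21} into a necessary and sufficient condition for individual templates. We assume, as in~\cite{DDJ21}, that $\tG$ is strongly connected, and we treat two settings.
\begin{itemize}
\item For continuous nonlinear dynamics, Theorem~\ref{thm:main} shows that each of the three lifts is exact for every template that has the corresponding closure property and is \emph{rich} and \emph{regular} (Definitions~\ref{def:rich} and~\ref{def:regular}). Quadratic forms, sum-of-squares forms, polynomials, norms, polyhedral norms, and maxima or minima of quadratics all qualify. The converses of~\cite{DDJ22,DDJ23} follow by choosing any one such template for each operation.
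\item For linear dynamics, Theorem~\ref{thm:linear} determines the order relation of the weighted $\ell^p$ norms for every $p\in[1,\infty]$, and each of the three lifts occurs. In particular, it completes the analysis of primal and dual copositive norms in~\cite[Section 4]{DDJ21}.
\end{itemize}
To our knowledge, none of these order relations had been characterized. Both proofs construct a test system on which the Lyapunov inequalities are tight, and recover the simulation from a first-order expansion. The dimension of the test system grows with the graphs. We make no claim about a fixed dimension, nor about non-diagonal quadratic functions with linear dynamics.

Section~\ref{sec:prelim} recalls the framework and the earlier results. Section~\ref{sec:exact} states and proves the main theorem. Section~\ref{sec:positive} treats positive systems and weighted norms, and ends with a numerical example. The classical facts that we use are listed in Appendix~\ref{sec:appendix}.\\

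\noindent{\bf Notation:} We write $\M:=\{1,\dots,M\}$. The continuous, positive definite and radially unbounded functions on $\R^n$ form the set $\cC^0_+(\R^n,\R)$. For a finite set $S$, the vectors $\be_s$ are the canonical basis of $\R^S$, $\one_U:=\sum_{s\in U}\be_s$ and $\one:=\one_S$. A map $g$ is \emph{homogeneous of degree $d>0$} if $g(tx)=t^dg(x)$ for all $t\geq0$; the degree is $1$ when it is not mentioned. The Euclidean norm is $|\cdot|$.

\section{Preliminaries}\label{sec:prelim}

A graph on $\M$ is a pair $\cG=(S,E)$ with $S$ finite and $E\subseteq S\times S\times\M$. We set $E_i:=\{(a,b)\mid(a,b,i)\in E\}$. The graph is \emph{path-complete} if each finite word over $\M$ is the sequence of labels of some path. We denote by $\cG_0$ the path-complete graph with a single node. A \emph{template} is a set $\cV=\bigcup_n\cV_n$ with $\cV_n\subseteq\cC^0_+(\R^n,\R)$. It is \emph{closed} under a binary operation if each $\cV_n$ is.

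\begin{defn}[Order relation between graphs, \cite{DDJ21}]
A system $F$ on $\R^n$ \emph{has a solution for $\cG$ in $\cV$} if there are functions $V_s\in\cV_n$, $s\in S$, such that
\begin{equation}\label{eq:lyap}
\forall(a,b,i)\in E,\ \forall x\in\R^n:\quad V_b(f_i(x))\leq V_a(x).
\end{equation}
For a family $\cF$ of systems, $\cG\leq_{\cV,\cF}\tG$ means that each $F\in\cF$ with a solution for $\cG$ in $\cV$ also has a solution for $\tG$ in $\cV$. We write $\cG\leq_{\cV}\tG$ when $\cF$ consists of all continuous systems in all dimensions.
\end{defn}

A solution for a path-complete graph is a \emph{path-complete Lyapunov function}, and it certifies the stability of~\eqref{eq:system}; see~\cite{AJPR,PJ19}.

\begin{assum}\label{ass:graphs}
Throughout the paper, $\cG=(S,E)$ and $\tG=(\tS,\tE)$ are path-complete graphs on $\M$, and $\tG$ is strongly connected.
\end{assum}

This is weaker than~\cite[Assumption 1]{DDJ21}. It implies that each node of $\tG$ has an incoming and an outgoing edge.

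\begin{defn}[Sum, max and min lifts, \cite{DDJ21,DDJ23}]\label{def:lifts}
The three lifts of $\cG$ are the following graphs.
\begin{enumerate}[label=(\alph*)]
\item The nodes of the \emph{$T$-sum lift} $\cG^{\oplus T}$ are the multi-sets of $T$ elements of $S$. Its edges are the triples $(\{a_1,\dots,a_T\},\{b_1,\dots,b_T\},i)$ with $(a_1,b_1),\dots,(a_T,b_T)\in E_i$. The \emph{sum lift} $\cG_+$ is the (infinite) disjoint union of these graphs over $T\geq1$.
\item The nodes of the \emph{max lift} $\cG_{\max}$ are the nonempty subsets of $S$. The triple $(A,B,i)$ is an edge if each $b\in B$ has some $a\in A$ with $(a,b)\in E_i$.
\item The \emph{min lift} $\cG_{\min}$ has the same nodes. The triple $(A,B,i)$ is an edge if each $a\in A$ has some $b\in B$ with $(a,b)\in E_i$.
\end{enumerate}
\end{defn}

A graph \emph{simulates} $\tG$ if there is a map $R$ from $\tS$ to its nodes such that $(R(h),R(k),i)$ is an edge whenever $(h,k,i)\in\tE$. The earlier results can now be stated as follows.

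\begin{thm}[Debauche, Della Rossa and Jungers]\label{thm:known}
Let $\star\in\{+,\max,\min\}$.
\begin{enumerate}[label=(\alph*)]
\item \emph{\cite[Theorem 3]{DDJ21}} If $\cG_\star$ simulates $\tG$, then $\cG\leq_{\cV}\tG$ for every template $\cV$ closed under $\star$.
\item \emph{\cite{DDJ22,DDJ23}} If $\cG\leq_{\cV}\tG$ for every template $\cV$ closed under $\star$, then $\cG_\star$ simulates $\tG$.
\end{enumerate}
\end{thm}

In (a), the function attached to $h\in\tS$ is the sum, maximum or minimum of the $V_s$ with $s\in R(h)$. We shall not use (b). The next lemma puts the three simulations in a convenient form. Its first item is essentially the linear program of~\cite{PAAJ,DDJ23}.

\begin{lem}\label{lem:comb}
\begin{enumerate}[label=(\alph*)]
\item $\cG_+$ simulates $\tG$ if and only if there are vectors $\alpha_h\in\R^S_{\geq0}$, $h\in\tS$, not all zero, and for each $e=(h,k,i)\in\tE$ a vector $\mu_e\in\R^{E_i}_{\geq0}$, such that
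\begin{equation}\label{eq:flow}
\forall s\in S:\qquad \alpha_h(s)=\sum_b\mu_e(s,b),\qquad \alpha_k(s)=\sum_a\mu_e(a,s).
\end{equation}
\item $\cG_{\max}$ (resp.\ $\cG_{\min}$) simulates $\tG$ if and only if there are sets $R(h)\subseteq S$, not all empty, such that for each $(h,k,i)\in\tE$ the triple $(R(h),R(k),i)$ satisfies the edge condition of Definition~\ref{def:lifts}(b) (resp.\ (c)).
\item If $\cG_+$ simulates $\tG$, then so do $\cG_{\max}$ and $\cG_{\min}$.
\item Each of the three simulations can be tested in polynomial time.
\end{enumerate}
\end{lem}

\begin{proof}
The conditions in (a) and (b) are necessary by definition. In (a), the solutions form a rational polyhedral cone, so we can take an integer one. By~\eqref{eq:flow} and connectivity, all the $\alpha_h$ have the same sum of entries $T\geq1$. Read as multi-sets, they define a simulation by $\cG^{\oplus T}$. In (b), nonemptiness passes from $R(k)$ to $R(h)$ (resp.\ from $R(h)$ to $R(k)$) along each edge, so no set is empty. For (c), let $R(h)$ be the support of $\alpha_h$.

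For (d), condition (a) is a linear program. For condition (b), start from $R(h)=S$ and repeatedly delete an element that violates an edge condition. An element of a valid family is never deleted, so after at most $|S||\tS|$ deletions we reach the largest valid family.
\end{proof}

These two tests are close relatives of the basic linear relaxation and of arc consistency in constraint satisfaction, where multi-set and power-set constructions play the role of the lifts~\cite{FV98,KOTYZ}.

\begin{exmp}\label{ex:running}
The following graphs are compared in~\cite[Example 7]{DDJ21}:
\begin{align*}
\cG:&\quad E_1=\{(a,b),(b,a),(b,c),(b,d),(c,d)\},\quad E_2=\{(d,a),(d,c),(d,d)\},\\
\tG:&\quad \tE=\{(h,h,2),(h,k,1),(k,h,1),(k,h,2)\}.
\end{align*}
The sets $R(h)=\{a,c,d\}$ and $R(k)=\{b,d\}$ show that $\cG_{\max}$ simulates $\tG$. Both labels leave $h$, whereas only one label leaves each node of $\cG$. Hence neither $\cG_{\min}$ nor $\cG_+$ simulates $\tG$. Theorem~\ref{thm:known} does not tell whether $\tG$ is still at least as good as $\cG$ for quadratic functions, or for primal copositive norms on positive systems. We shall see that the answer is negative in both cases.\hfill$\triangle$
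\end{exmp}

\section{Exactness of the Lifts}\label{sec:exact}

In this section we prove the converse of Theorem~\ref{thm:known}(a) for a fixed template and continuous dynamics.

\subsection{Rich and regular templates}

We need two properties. The first says that the functions attached to different nodes can vary independently near some point.

\begin{defn}[Rich template]\label{def:rich}
A template $\cV$ is \emph{rich} if for each $N\geq 2$ there are $n\in\N$, a point $x^*\in\R^n\setminus\{0\}$ and functions $V_1,\dots,V_N\in\cV_n$, homogeneous of a common degree, that take the same value at $x^*$, are differentiable at $x^*$, and have linearly independent gradients there.
\end{defn}

For example, fix $d>0$ and suppose that, for each $N$, the template contains the functions
\begin{equation}\label{eq:richexample}
V_s(x)=|x_s|^d+\sum_{j=1}^N|x_j|^d,\qquad x\in\R^N,\ s=1,\dots,N.
\end{equation}
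Then it is rich, since the gradients at $x^*=\one$ are the vectors $d(\one+\be_s)$. The second property restricts the corners that the functions may have.

\begin{defn}[Regular template]\label{def:regular}
A template $\cV$ is \emph{$+$-regular} (resp.\ \emph{$\max$-regular}, \emph{$\min$-regular}) if, for every $W\in\cV$ and every $x\neq0$, the directional derivative
\[
W'(x;\xi):=\lim_{\tau\downarrow0}\frac{W(x+\tau\xi)-W(x)}{\tau}
\]
exists in $\R$ for all $\xi$, and is a linear (resp.\ convex, concave) function of $\xi$.
\end{defn}

Templates of differentiable functions are regular in all three senses. Convex functions and finite maxima of differentiable functions give $\max$-regular templates, and finite minima of differentiable functions give $\min$-regular ones. We can now state our main theorem.

\begin{thm}[Exactness of the lifts]\label{thm:main}
Let $\star\in\{+,\max,\min\}$, and let $\cV$ be a rich and $\star$-regular template that is closed under $\star$. Under Assumption~\ref{ass:graphs}, the following statements are equivalent:
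\begin{enumerate}[label=(\arabic*)]
\item $\cG_\star$ simulates $\tG$.
\item $\cG\leq_{\cV}\tG$.
\end{enumerate}
Moreover, there is a continuous homogeneous system, depending only on $\cG$ and $\cV$, that has a solution for $\cG$ in $\cV$, and has a solution for $\tG$ in $\cV$ only if (1) holds.
\end{thm}

Taking $d=1$ or $d$ even in~\eqref{eq:richexample}, and using Lemma~\ref{lem:comb}(d), we obtain the following cases. All functions are understood to lie in $\cC^0_+$.

\begin{cor}\label{cor:list}
Under Assumption~\ref{ass:graphs}, for each template $\cV$ in the table, $\cG\leq_{\cV}\tG$ holds if and only if the indicated lift simulates $\tG$. This can be decided in polynomial time.
\begin{center}
\upshape
\begin{tabular}{|l|c|}
\hline
Template & Lift\\
\hline
quadratic forms; forms, or sum-of-squares forms, of a fixed even degree; & $\cG_+$\\
polynomials; functions differentiable outside the origin & \\
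\hline
norms; polyhedral norms; convex functions; & $\cG_{\max}$\\
finite maxima of positive definite quadratic forms & \\
\hline
finite minima of positive definite quadratic forms & $\cG_{\min}$\\
\hline
\end{tabular}
\end{center}
\end{cor}

The proof of Theorem~\ref{thm:main} occupies the next three subsections.

\subsection{From first-order inequalities to simulations}

For $i\in\M$, consider the polyhedral cone
\[
C_i:=\{(u,v)\in\R^S\times\R^S\mid v_b\leq u_a\ \text{for all }(a,b)\in E_i\}.
\]
The nonnegative part of this cone is used in~\cite[Section IV]{PAAJ} to describe the values of a solution and to study its conic combinations. Here $C_i$ will describe first-order variations, so that we need no assumption on how a solution for $\tG$ is built.

\begin{lem}\label{lem:tangent}
Let $\varphi_h:\R^S\to\R$, $h\in\tS$, be homogeneous functions such that $\varphi_h(\one)>0$ and
\begin{equation}\label{eq:tangent}
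\forall(h,k,i)\in\tE,\ \forall(u,v)\in C_i:\quad\varphi_k(v)\leq\varphi_h(u).
\end{equation}
If all the $\varphi_h$ are linear (resp.\ convex, concave), then $\cG_+$ (resp.\ $\cG_{\max}$, $\cG_{\min}$) simulates $\tG$.
\end{lem}

\begin{proof}
\emph{Sum lift.} Write $\varphi_h(u)=\alpha_h^\top u$, so that $\alpha_h\neq0$. For $e=(h,k,i)\in\tE$, the linear form $\alpha_h^\top u-\alpha_k^\top v$ is nonnegative on $C_i$. By Farkas' lemma it equals $\sum_{(a,b)\in E_i}\mu_e(a,b)(u_a-v_b)$ for some $\mu_e\geq0$. Comparing coefficients gives~\eqref{eq:flow}, and in particular $\alpha_h\geq0$. Lemma~\ref{lem:comb}(a) applies.

\emph{Max lift.} Each $\varphi_h$ is subadditive. The set $R(h):=\{s\mid\varphi_h(\be_s)>0\}$ is nonempty, because $0<\varphi_h(\one)\leq\sum_s\varphi_h(\be_s)$. Take $(h,k,i)\in\tE$ and $b\in R(k)$, and let $U:=\{a\mid(a,b)\in E_i\}$. Then $(\one_U,\be_b)\in C_i$, so
\[
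0<\varphi_k(\be_b)\leq\varphi_h(\one_U)\leq\sum_{a\in U}\varphi_h(\be_a).
\]
Thus $U$ meets $R(h)$, and $(R(h),R(k),i)$ is an edge of $\cG_{\max}$.

\emph{Min lift.} Each $\varphi_h$ is superadditive, so $\sum_s\varphi_h(-\be_s)\leq\varphi_h(-\one)\leq-\varphi_h(\one)<0$. Hence $R(h):=\{s\mid\varphi_h(-\be_s)<0\}$ is nonempty. Take $(h,k,i)\in\tE$ and $a\in R(h)$, and let $U:=\{b\mid(a,b)\in E_i\}$. Then $(-\be_a,-\one_U)\in C_i$, so
\[
\sum_{b\in U}\varphi_k(-\be_b)\leq\varphi_k(-\one_U)\leq\varphi_h(-\be_a)<0.
\]
Thus $U$ meets $R(k)$, and $(R(h),R(k),i)$ is an edge of $\cG_{\min}$.
\end{proof}

\subsection{The test system}

We now build a system that fixes a ray and, near this ray, performs a dense set of the moves that $\cG$ allows.

\begin{lem}\label{lem:test}
Let $\cV$ be rich and $|S|\geq2$. There are $n\in\N$, an injective linear map $\Lambda:\R^S\to\R^n$, dense subsets $D_i\subseteq C_i$, and continuous homogeneous maps $f_i$ from $\R^n$ to $X:=\Lambda(\R^S)$ such that, with $x^*=\Lambda\one$:
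\begin{enumerate}[label=(\roman*)]
\item $F=(f_1,\dots,f_M)$ has a solution for $\cG$ in $\cV$, made of homogeneous functions of a common degree;
\item $f_i(x^*)=x^*$ for all $i\in\M$;
\item for each $(u,v)\in D_i$, there are arbitrarily small $\tau>0$ with $f_i(x^*+\tau\Lambda u)=x^*+\tau\Lambda v$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $x^*$ and $(V_s)_{s\in S}$ as in Definition~\ref{def:rich}, with degree $d$, and put $\kappa:=dV_s(x^*)>0$. The linear map $J\xi:=\kappa^{-1}(\nabla V_s(x^*)^\top\xi)_{s\in S}$ is onto $\R^S$, and $Jx^*=\one$ by Euler's identity. Choose a linear right inverse $\Lambda$ of $J$ with $\Lambda\one=x^*$. For each fixed $u\in\R^S$,
\begin{equation}\label{eq:expansion}
V_s(x^*+\tau\Lambda u)=V_s(x^*)+\kappa\tau u_s+o(\tau).
\end{equation}

Fix $i\in\M$. The pairs $(u,v)$ with $u\notin\R\one$ and $v_b<u_a$ for all $(a,b)\in E_i$ are dense in $C_i$, as one sees by slightly increasing the entries of $u$. Let $D_i$ be a countable dense set of such pairs, and let $(u^m,v^m)_{m\geq1}$ be a sequence in $D_i$ in which each element occurs infinitely often. We choose $\tau_m\in(0,1/m)$ successively, so that the points
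\[
x^m:=x^*+\tau_m\Lambda u^m,\qquad y^m:=x^*+\tau_m\Lambda v^m
\]
have the following properties:
\begin{itemize}
\item both lie within distance $|x^*|/(2m)$ of $x^*$;
\item $V_b(y^m)\leq V_a(x^m)$ for all $(a,b)\in E_i$;
\item the ray through $x^m$ differs from the rays through $x^*,x^1,\dots,x^{m-1}$.
\end{itemize}
The first two hold for all small $\tau_m$, by~\eqref{eq:expansion}. The third excludes only finitely many values, because $\Lambda u^m$ and $x^*$ are linearly independent.

The points $x^m/|x^m|$ are distinct and converge to $x^*/|x^*|$. Together with their limit, they form a closed subset of the unit sphere. The map $g$ given on this subset by
\[
g(x^m/|x^m|):=y^m/|x^m|,\qquad g(x^*/|x^*|):=x^*/|x^*|
\]
is continuous and takes values in $X$. Extend it to the sphere by Tietze's theorem, and then by homogeneity. We obtain a continuous map $g:\R^n\to X$ with $g(x^m)=y^m$ and $g(x^*)=x^*$. Finally, set $f_i(0):=0$ and, for $x\neq0$,
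\[
f_i(x):=\lambda(x)g(x),\qquad\lambda(x):=\Big(\max\Big\{1,\ \max_{(a,b)\in E_i}\frac{V_b(g(x))}{V_a(x)}\Big\}\Big)^{-1/d}.
\]
The function $\lambda$ is continuous outside the origin, constant on rays and at most $1$. So $f_i$ is continuous and homogeneous. For $(a,b)\in E_i$ we have $V_b(f_i(x))=\lambda(x)^dV_b(g(x))\leq V_a(x)$, which is (i). Since $\lambda(x^*)=\lambda(x^m)=1$, we also get (ii) and (iii).
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (1)$\Rightarrow$(2) is Theorem~\ref{thm:known}(a). It remains to prove the last assertion, which implies (2)$\Rightarrow$(1). If $|S|=1$, then $\cG=\cG_0$, statement (1) always holds, and the zero system will do. Otherwise let $F$ be given by Lemma~\ref{lem:test}, and let $(W_h)_{h\in\tS}$ be any solution for $\tG$ in $\cV$.

By (ii) and homogeneity, $W_k(tx^*)\leq W_h(tx^*)$ for all $(h,k,i)\in\tE$ and $t\geq0$. Since $\tG$ is strongly connected, $\omega(t):=W_h(tx^*)$ does not depend on $h$. The function $\omega$ is continuous, satisfies $\omega(0)=0<\omega(1)$, and has a right derivative at each $t>0$. So we can fix $t>0$ at which this derivative is positive (Lemma~\ref{lem:classical}(c)). Define
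\[
\varphi_h(u):=W_h'(tx^*;\Lambda u),\qquad u\in\R^S.
\]
These functions are homogeneous, and $\varphi_h(\one)>0$ by the choice of $t$. They are linear, convex or concave according to $\star$. Being finite on $\R^S$, they are continuous.

Let $(h,k,i)\in\tE$ and $(u,v)\in D_i$. By (iii) and homogeneity, there are arbitrarily small $\tau>0$ such that
\begin{equation}\label{eq:quotient}
\frac{W_k(tx^*+t\tau\Lambda v)-\omega(t)}{t\tau}\leq\frac{W_h(tx^*+t\tau\Lambda u)-\omega(t)}{t\tau}.
\end{equation}
In the limit, $\varphi_k(v)\leq\varphi_h(u)$. By density this holds on all of $C_i$, and Lemma~\ref{lem:tangent} gives (1).
\end{proof}

\begin{rem}
Neither richness nor regularity can be omitted. The template of all functions in $\cC^0_+$ is rich, and the template of positive multiples of $|\cdot|$ is regular in all three senses. Both are closed under the three operations, so in both $\cG\leq_{\cV}\cG_0$ by~\cite[Proposition 3(c)]{DDJ21}. Yet for the graph $\cG$ of Example~\ref{ex:running}, no lift simulates $\cG_0$. For the max lift, the deletion procedure removes $b$, then $a$ and $c$, then $d$. For the other two, the argument of Example~\ref{ex:running} applies.\hfill$\triangle$
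\end{rem}

\subsection{Exponentially stable counterexamples}

The test system has a ray of fixed points, so it is stable but not asymptotically stable. For forms of a fixed degree and for norms, the separation persists with a strict decay rate.

\begin{prop}\label{prop:robust}
Let $\cV$ be a rich template. Suppose that either $\cV$ consists of homogeneous polynomials of a fixed degree and $\cG_+$ does not simulate $\tG$, or $\cV$ consists of norms and $\cG_{\max}$ does not simulate $\tG$. Then some continuous, homogeneous and exponentially stable system has a solution in $\cV$ for $\cG$ and none for $\tG$.
\end{prop}

\begin{proof}
The hypothesis forces $|S|\geq2$. Let $F$ and $(V_s)$ be as in Lemma~\ref{lem:test}. For $0<\gamma<1$ and $(a,b,i)\in E$ we have $V_b(\gamma f_i(x))\leq\gamma^dV_a(x)$. So $\gamma F$ has a solution for $\cG$, and it is exponentially stable by path-completeness and homogeneity. Suppose that it has a solution for $\tG$ for every such $\gamma$.

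Restrict each solution to $X$, which the $f_i$ leave invariant. Divide its functions by a common constant, so that their largest value on the unit sphere of $X$ is $1$. Along a sequence $\gamma\to1$, these functions converge uniformly on compact sets: for polynomials by finite dimensionality, and for norms by the Arzel\`a--Ascoli theorem. The limits $W_h$ are nonnegative forms, or seminorms, on $X$. They are not all zero, and they satisfy the inequalities of $\tG$ for $F$ on $X$. As before, $W_h(x^*)$ does not depend on $h$.

Suppose that this value is $0$. Then there is $r\geq1$ such that the limits
\[
\psi_h(u):=\lim_{\tau\downarrow0}\tau^{-r}W_h(x^*+\tau\Lambda u)
\]
exist, are continuous in $u$, and are not all identically zero. For polynomials, take the least degree of a monomial occurring in one of the polynomials $u\mapsto W_h(x^*+\Lambda u)$. For seminorms, take $r=1$, which gives $\psi_h=W_h\circ\Lambda$. The $\psi_h$ are nonnegative and vanish on $\R\one$. By Lemma~\ref{lem:test}(iii) and density, they satisfy~\eqref{eq:tangent}. Given $k\in\tS$ and $v\in\R^S$, choose an edge $(h,k,i)$ and put $u=(\max_sv_s)\one$. Then $0\leq\psi_k(v)\leq\psi_h(u)=0$, a contradiction.

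Hence $W_h(x^*)>0$. By homogeneity, $\varphi_h(u):=W_h'(x^*;\Lambda u)$ satisfies $\varphi_h(\one)>0$. These functions are linear for polynomials and convex for seminorms, and~\eqref{eq:quotient} with $t=1$ gives~\eqref{eq:tangent}. Lemma~\ref{lem:tangent} now yields the simulation that was assumed not to exist.
\end{proof}

\section{Application to Positive Switching Systems and Weighted Norms}\label{sec:positive}

We turn to linear systems $x(t+1)=A_{\sigma(t)}x(t)$. Let $\cM$ be the family of all $M$-tuples of real square matrices of a common size, and $\cL\subset\cM$ the family of entrywise nonnegative ones. The system of Lemma~\ref{lem:test} is no longer available. We shall instead build a linear test system from $\tG$, and expand with respect to the parameters of the template.

\subsection{Weighted norms and their exact lifts}

\begin{defn}[Weighted $\ell^p$ norms]
Fix $p\in[1,\infty]$. The template $\cN_p$ consists of the norms
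\[
\|x\|_w:=\|(w_1x_1,\dots,w_nx_n)\|_{\ell^p},\qquad w\in\R^n_{>0},\ n\in\N.
\]
For $\cA\in\cM$, we denote by $\rho_{p,\cG}(\cA)$ the infimum of the $\gamma>0$ such that $\gamma^{-1}\cA$ has a solution for $\cG$ in $\cN_p$.
\end{defn}

The number $\rho_{p,\cG}(\cA)$ is the upper bound on the joint spectral radius (JSR) that $\cG$ certifies. On the nonnegative orthant, $\cN_1$ and $\cN_\infty$ are the primal and dual copositive norms of~\cite{DDJ21}. For nonnegative matrices it makes no difference whether~\eqref{eq:lyap} is imposed on the orthant or on $\R^n$. The squares of the norms in $\cN_2$ are the diagonal quadratic functions.

\begin{thm}[Exact lifts for weighted norms]\label{thm:linear}
Let $p\in[1,\infty]$, and let $\star$ be $\min$ if $p=1$, $+$ if $1<p<\infty$, and $\max$ if $p=\infty$. Under Assumption~\ref{ass:graphs}, there is a tuple $\cA_{\tG}\in\cL$ of dimension at most $|\tE|^2$, depending only on $\tG$ and $p$, such that the following statements are equivalent:
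\begin{enumerate}[label=(\arabic*)]
\item $\cG_\star$ simulates $\tG$.
\item $\cG\leq_{\cN_p,\cM}\tG$.
\item $\cG\leq_{\cN_p,\cL}\tG$.
\item $\rho_{p,\tG}(\cA)\leq\rho_{p,\cG}(\cA)$ for all $\cA\in\cL$.
\item $\rho_{p,\cG}(\cA_{\tG})=1$.
\end{enumerate}
In particular, these statements can be decided in polynomial time.
\end{thm}

The implication (1)$\Rightarrow$(3) is due to~\cite[Theorems 3, 5 and 6]{DDJ21}. The converse is the new part.

\subsubsection{The test matrices}

Let $q$ satisfy $1/p+1/q=1$, with $1/\infty=0$. The coordinates of the test system are indexed by the set $\Pi$ of pairs $(e,e')\in\tE^2$ such that $e$ ends where $e'$ starts. For $e\in\tE$, let $\Pi^+(e)$ be the set of pairs whose first edge is $e$, and $\Pi^-(e)$ the set of pairs whose second edge is $e$. Each of these two families partitions $\Pi$ into nonempty sets.

Since $\tG$ is strongly connected, some closed walk runs through every pair of $\Pi$. Let $\pi_j\geq1$ be the number of occurrences of the pair $j$ in this walk, read cyclically, and let $\pi(e)$ be the number of occurrences of the edge $e$. Put
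\[
P_j:=\frac{\pi_j}{\pi(e)}\quad\text{for }j\in\Pi^+(e),\qquad Q_j:=\frac{\pi_j}{\pi(e)}\quad\text{for }j\in\Pi^-(e).
\]
Then $P$ is a probability vector on each $\Pi^+(e)$, and $Q$ is a probability vector on each $\Pi^-(e)$. We define $\cA_{\tG}=(A_1,\dots,A_M)$ on $\R^\Pi$ by setting, for $j\in\Pi^+(e)$,
\begin{equation}\label{eq:matrices}
(A_ix)_j:=\begin{cases}P_j^{1/p}\sum_{l\in\Pi^-(e)}Q_l^{1/q}x_l&\text{if $e$ has label $i$},\\[1mm]0&\text{otherwise.}\end{cases}
\end{equation}
For these matrices, the Lyapunov inequalities compare the two power means
\[
m_e^+(w):=\Big(\sum_{j\in\Pi^+(e)}P_jw_j^p\Big)^{1/p},\qquad m_e^-(w):=\Big(\sum_{j\in\Pi^-(e)}Q_jw_j^{-q}\Big)^{-1/q}.
\]
Here $m_e^+(w):=\max_{j\in\Pi^+(e)}w_j$ if $p=\infty$, and $m_e^-(w):=\min_{j\in\Pi^-(e)}w_j$ if $q=\infty$.

\begin{lem}\label{lem:means}
Let $w,w'\in\R^\Pi_{>0}$ and $\gamma>0$. Then $\|A_ix\|_{w'}\leq\gamma\|x\|_w$ for all $x$ if and only if $m_e^+(w')\leq\gamma\,m_e^-(w)$ for all $e\in\tE$ with label $i$.
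\end{lem}

\begin{proof}
Let $e$ have label $i$. By H\"older's inequality,
\[
\big\|(A_ix)|_{\Pi^+(e)}\big\|_{w'}=m_e^+(w')\,\Big|\sum_{l\in\Pi^-(e)}Q_l^{1/q}x_l\Big|\leq\frac{m_e^+(w')}{m_e^-(w)}\,\big\|x|_{\Pi^-(e)}\big\|_w,
\]
with equality for some nonzero $x$ supported on $\Pi^-(e)$. This proves necessity. For sufficiency, take the $\ell^p$ norm of these inequalities over the edges with label $i$, and use that the sets $\Pi^+(e)$ are disjoint, as are the sets $\Pi^-(e)$.
\end{proof}

\begin{lem}\label{lem:one}
We have $\rho_{p,\cG}(\cA_{\tG})\leq1$ for every $\cG$, and $\rho_{p,\tG}(\cA_{\tG})=1$.
\end{lem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:means} with all weights equal to $1$. Suppose that the weights $(w^h)_{h\in\tS}$ give a solution for $\tG$ and $\gamma^{-1}\cA_{\tG}$. For $j\in\Pi$, set $z_j:=\log w^h_j$, where $h$ is the node between the two edges of $j$. Let $e=(h,k,i)\in\tE$. The middle node is $k$ on $\Pi^+(e)$ and $h$ on $\Pi^-(e)$. Comparing both power means with geometric means, we get
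\[
\sum_{j\in\Pi^+(e)}P_jz_j\leq\log m_e^+(w^k)\leq\log\gamma+\log m_e^-(w^h)\leq\log\gamma+\sum_{j\in\Pi^-(e)}Q_jz_j.
\]
Multiply by $\pi(e)$ and sum over $e$. The term $\sum_{j\in\Pi}\pi_jz_j$ appears on both sides, so $\log\gamma\geq0$.
\end{proof}

\subsubsection{Proof of the characterization}

By Lemma~\ref{lem:one}, constant weights are optimal for $\tG$. We show that $\cG$ can improve on them unless its lift simulates $\tG$. The equations that arise are analogous to the optimality conditions of matrix balancing~\cite{Osb60}.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(1)$\Rightarrow$(2). For $1<p<\infty$, the $p$-th powers of the norms in $\cN_p$ are closed under addition. The template $\cN_\infty$ is closed under maximum. So Theorem~\ref{thm:known}(a) applies for $p>1$. For $p=1$, the inequality of an edge $(a,b,i)$ reads $B_i^\top w^b\leq w^a$, where $B_i$ is the entrywise absolute value of $A_i$. Given a simulation $R$ by $\cG_{\min}$, let $\widetilde w^h$ be the entrywise minimum of the $w^s$, $s\in R(h)$. If $(h,k,i)\in\tE$ and $a\in R(h)$, some $b\in R(k)$ gives $B_i^\top\widetilde w^k\leq B_i^\top w^b\leq w^a$. Hence $B_i^\top\widetilde w^k\leq\widetilde w^h$.

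The implication (2)$\Rightarrow$(3) is immediate, (3)$\Rightarrow$(4) follows by scaling the matrices, and (4)$\Rightarrow$(5) follows from Lemma~\ref{lem:one}.

(5)$\Rightarrow$(1). For $\xi\in\R^\Pi$, let $\exp(\varepsilon\xi)$ be the entrywise exponential. As $\varepsilon\downarrow0$,
\[
\log m_e^{\pm}(\exp(\varepsilon\xi))=\varepsilon\,\ell_e^{\pm}(\xi)+O(\varepsilon^2),
\]
where
\[
\ell_e^+(\xi):=\begin{cases}\sum_{j\in\Pi^+(e)}P_j\xi_j&\text{if }p<\infty,\\ \max_{j\in\Pi^+(e)}\xi_j&\text{if }p=\infty,\end{cases}\qquad
\ell_e^-(\xi):=\begin{cases}\sum_{j\in\Pi^-(e)}Q_j\xi_j&\text{if }p>1,\\ \min_{j\in\Pi^-(e)}\xi_j&\text{if }p=1.\end{cases}
\]
Consider the following system in the unknowns $\xi^s\in\R^\Pi$, $s\in S$:
\begin{equation}\label{eq:strict}
\ell_e^+(\xi^b)<\ell_e^-(\xi^a)\qquad\text{for all }e=(h,k,i)\in\tE\text{ and }(a,b)\in E_i.
\end{equation}
If it had a solution, the weights $w^s=\exp(\varepsilon\xi^s)$ with small $\varepsilon>0$ would give $\rho_{p,\cG}(\cA_{\tG})<1$ by Lemma~\ref{lem:means}. So it has none. In each of the three cases below, \eqref{eq:strict} is a finite system of strict linear inequalities. Gordan's theorem then provides nonnegative multipliers, not all zero, for which the coefficient of every unknown $\xi^s_j$ cancels.

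\emph{Case $1<p<\infty$.} Multiplied by $\pi(e)$, the inequalities read
\[
\sum_{j\in\Pi^+(e)}\pi_j\xi^b_j-\sum_{j\in\Pi^-(e)}\pi_j\xi^a_j<0.
\]
Call the multipliers $\mu_e(a,b)$. The coefficient of $\xi^s_j$ with $j=(e,e')$ gives
\[
\sum_a\mu_e(a,s)=\sum_b\mu_{e'}(s,b).
\]
Given $h\in\tS$, this holds for every $e$ entering $h$ and every $e'$ leaving $h$. The common value therefore depends only on $h$ and $s$; call it $\alpha_h(s)$. We have obtained a nonzero solution of~\eqref{eq:flow}, so $\cG_+$ simulates $\tG$.

\emph{Case $p=\infty$.} The inequalities read $\xi^b_j-\sum_{l\in\Pi^-(e)}Q_l\xi^a_l<0$ for $j\in\Pi^+(e)$. Call the multipliers $\nu_j(a,b)$, and put $\mu_e:=\sum_{j\in\Pi^+(e)}\nu_j$. For $j=(e,e')$ we get
\begin{equation}\label{eq:maxbalance}
\sum_a\nu_j(a,s)=Q_j\sum_b\mu_{e'}(s,b).
\end{equation}
Let $R(k)$ be the set of $s\in S$ such that $\mu_{e'}(s,b)>0$ for some $b$ and some edge $e'$ leaving $k$. These sets are not all empty. Take $e=(h,k,i)\in\tE$ and $s\in R(k)$, with $e'$ as in the definition. By~\eqref{eq:maxbalance} for $j=(e,e')$, there is $(a,s)\in E_i$ with $\nu_j(a,s)>0$. Then $\mu_e(a,s)>0$, so $a\in R(h)$. By Lemma~\ref{lem:comb}(b), $\cG_{\max}$ simulates $\tG$.

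\emph{Case $p=1$.} The inequalities read $\sum_{l\in\Pi^+(e)}P_l\xi^b_l-\xi^a_j<0$ for $j\in\Pi^-(e)$. Call the multipliers $\nu_j(a,b)$, and put $\mu_e:=\sum_{j\in\Pi^-(e)}\nu_j$. For $j=(e,e')$ we get
\begin{equation}\label{eq:minbalance}
\sum_b\nu_j(s,b)=P_j\sum_a\mu_e(a,s).
\end{equation}
Let $R(h)$ be the set of $s\in S$ such that $\mu_e(a,s)>0$ for some $a$ and some edge $e$ entering $h$. These sets are not all empty. Take $e'=(h,k,i)\in\tE$ and $s\in R(h)$, with $e$ as in the definition. By~\eqref{eq:minbalance} for $j=(e,e')$, there is $(s,b)\in E_i$ with $\nu_j(s,b)>0$. Then $\mu_{e'}(s,b)>0$, so $b\in R(k)$. By Lemma~\ref{lem:comb}(b), $\cG_{\min}$ simulates $\tG$.

The last assertion follows from Lemma~\ref{lem:comb}(d).
\end{proof}

\begin{rem}
Theorem~\ref{thm:linear}, Lemma~\ref{lem:comb}(c) and Theorem~\ref{thm:known}(a) together give a transfer principle. If a comparison holds for diagonal quadratic functions on positive linear systems, then it holds for all continuous systems and for every template closed under addition, under maximum or under minimum.\hfill$\triangle$
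\end{rem}

\subsection{Comparing several bounds on the JSR}

Pairwise comparisons leave room for other relations: for instance, a graph might always be matched by the better of two others, without being dominated by either. For weighted norms this does not occur. Every ranking that is compatible with the lift is realized by some positive system.

\begin{cor}\label{cor:ranking}
Let $p$ and $\star$ be as in Theorem~\ref{thm:linear}, and let $\cG^1,\dots,\cG^N$ be strongly connected path-complete graphs on $\M$. There is $\delta\in(0,1)$ with the following property. If $c_1,\dots,c_N\in[1-\delta,1]$ satisfy $c_l\leq c_j$ whenever $\cG^j_\star$ simulates $\cG^l$, then some $\cA\in\cL$ satisfies $\rho_{p,\cG^j}(\cA)=c_j$ for all $j$.
\end{cor}

\begin{proof}
Put $r_{jl}:=\rho_{p,\cG^j}(\cA_{\cG^l})$. By Theorem~\ref{thm:linear} and Lemma~\ref{lem:one}, $r_{jl}=1$ if $\cG^j_\star$ simulates $\cG^l$, in particular if $j=l$, and $r_{jl}<1$ otherwise. Choose $\delta$ so that $r_{jl}\leq1-\delta$ in the second case. Let $\cA$ be the block-diagonal sum of the tuples $c_l\cA_{\cG^l}$. Weights can be restricted to a block, and weights for the blocks can be concatenated. Hence $\rho_{p,\cG^j}(\cA)=\max_lc_lr_{jl}=c_j$.
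\end{proof}

\subsection{Numerical example}

\begin{exmp}
Take $M=2$ and $\tG=\cG_0$, and name the two loops by their labels. The closed walk $1,1,2,2$ gives $P_j=Q_j=1/2$. With the coordinates ordered as $(1,1),(1,2),(2,1),(2,2)$, formula~\eqref{eq:matrices} yields the same pair $\cA$ for every $p$:
\[
A_1=\frac12\begin{bmatrix}1&0&1&0\\1&0&1&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad
A_2=\frac12\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&1&0&1\\0&1&0&1\end{bmatrix}.
\]
By Lemma~\ref{lem:one}, no common weighted $\ell^p$ norm certifies a rate below $1$.

Let $\cG'$ have the edges $(a,a,1)$, $(a,b,1)$, $(b,a,2)$ and $(b,b,2)$. Its max lift simulates $\cG_0$, so $\rho_{\infty,\cG'}(\cA)=1$. For $p<\infty$, Lemma~\ref{lem:means} with $w^a=(2,1,2,1)$ and $w^b=(1,2,1,2)$ gives
\[
\rho_{p,\cG'}(\cA)\leq\Big(\frac{1+2^{-p}}{2}\Big)^{1/p}<1.
\]

Next, let $\cG''$ be given by $E_1=\{(a,b),(b,a),(a,c),(c,a)\}$ and $E_2=\{(a,b),(b,c),(c,a)\}$. The node $\{a,b,c\}$ carries both loops in the max lift and in the min lift. In~\eqref{eq:flow}, label $2$ forces $\alpha(a)=\alpha(b)=\alpha(c)$ and label $1$ forces $\alpha(a)=\alpha(b)+\alpha(c)$, so the sum lift does not simulate $\cG_0$. The bounds on the JSR of $\cA$ are therefore as follows.
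\begin{center}
\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Graph & $p=1$ & $p=2$ & $p=\infty$\\
\hline
$\cG_0$ & $1$ & $1$ & $1$\\
$\cG'$ & $\leq3/4$ & $\leq\sqrt{5/8}$ & $1$\\
$\cG''$ & $1$ & $<1$ & $1$\\
\hline
\end{tabular}
\end{center}
Thus $\cG''$ never improves on a common primal or dual copositive norm, yet it improves on a common weighted $\ell^p$ norm for every intermediate $p$.

Finally, we return to the graphs of Example~\ref{ex:running}, for which $|\Pi|=8$. The inequality $\cG\leq_{\cN_p,\cL}\tG$ holds only for $p=\infty$. For every finite $p$, the two $8\times8$ matrices~\eqref{eq:matrices} satisfy $\rho_{p,\cG}(\cA_{\tG})<\rho_{p,\tG}(\cA_{\tG})=1$. By Proposition~\ref{prop:robust}, the comparison also fails for general quadratic functions on an exponentially stable nonlinear system.\hfill$\triangle$
\end{exmp}

\section{Conclusion}

The sum, max and min lifts were known to describe the comparisons shared by all templates with a given closure property. We showed that, for a strongly connected second graph, they already describe all the comparisons of a single template in two settings: rich and regular templates with that closure property and continuous dynamics, and weighted $\ell^p$ norms with linear or positive linear dynamics. In these settings no other construction can prove a further inequality between such graphs, and a failed simulation test comes with a separating system. Two questions are not addressed here. One is the order relation in a fixed state dimension. The other is a corresponding result for templates closed under composition with the dynamics, where the composition lifts of~\cite{DDJ21,JJ25} give additional inequalities.

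\appendix
\section{Classical Facts on Linear Inequalities and Monotonicity}\label{sec:appendix}

We record the standard statements used above. For the first two, see~\cite[Chapter 7]{Sch86}.

\begin{lem}\label{lem:classical}
Let $\theta_1,\dots,\theta_r$ be linear forms on a finite-dimensional real vector space.
\begin{enumerate}[label=(\alph*)]
\item \emph{(Farkas)} A linear form that is nonnegative on $\{z\mid\theta_j(z)\geq0\text{ for all }j\}$ is a nonnegative combination of the $\theta_j$.
\item \emph{(Gordan)} If no $z$ satisfies $\theta_j(z)<0$ for all $j$, then $\sum_j\mu_j\theta_j=0$ for some nonzero $\mu\in\R^r_{\geq0}$.
\item A continuous function on $[0,1]$ whose right derivative exists and is nonpositive on $(0,1)$ is nonincreasing.
\end{enumerate}
\end{lem}

\begin{thebibliography}{99}

\bibitem{AJPR} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM Journal on Control and Optimization}, 52(1), 2014.

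\bibitem{DDJ21} V.~Debauche, M.~Della Rossa and R.~M. Jungers. Comparison of path-complete Lyapunov functions via template-dependent lifts. arXiv:2110.13474, 2021.

\bibitem{DDJ22} V.~Debauche, M.~Della Rossa and R.~M. Jungers. Necessary and sufficient conditions for template-dependent ordering of path-complete Lyapunov methods. In \emph{Hybrid Systems: Computation and Control}, 2022. doi:10.1145/3501710.3519539.

\bibitem{DDJ23} V.~Debauche, M.~Della Rossa and R.~M. Jungers. Characterization of the ordering of path-complete stability certificates with addition-closed templates. In \emph{Hybrid Systems: Computation and Control}, 2023. doi:10.1145/3575870.3587114.

\bibitem{FV98} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM Journal on Computing}, 28(1), 1998.

\bibitem{JJ25} W.~Jongeneel and R.~M. Jungers. Ordering and refining path-complete Lyapunov functions through composition lifts. arXiv:2503.18189, 2025.

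\bibitem{KOTYZ} G.~Kun, R.~O'Donnell, S.~Tamaki, Y.~Yoshida and Y.~Zhou. Linear programming, width-1 CSPs, and robust satisfaction. In \emph{Innovations in Theoretical Computer Science}, 2012.

\bibitem{NJ26} L.~Ninite and R.~M. Jungers. Iterative graph lifting for automatic design of path-complete stability certificates. arXiv:2607.00637, 2026.

\bibitem{Osb60} E.~E. Osborne. On pre-conditioning of matrices. \emph{Journal of the ACM}, 7(4), 1960.

\bibitem{PAAJ} M.~Philippe, N.~Athanasopoulos, D.~Angeli and R.~M. Jungers. On path-complete Lyapunov functions: geometry and comparison. \emph{IEEE Transactions on Automatic Control}, 64(5), 2019. arXiv:1712.00381.

\bibitem{PJ19} M.~Philippe and R.~M. Jungers. A complete characterization of the ordering of path-complete methods. In \emph{Hybrid Systems: Computation and Control}, 2019.

\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

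\end{thebibliography}

\end{document}
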